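# Random forests as lossy codes: exact generalization error for additive models

Claude

*Autonomous unpublished manuscript*

## Abstract

Random forests choose their splits greedily, from the same responses that they then average. For this reason, their theory has largely been confined to bounds. We compute their generalization error exactly. Tan, Agarwal and Yu observed that a decision tree fitted to an additive model is a lossy code. We follow this observation into the regime where coding theorems are sharp, in which the dimension $d$ grows and the rate $(\log n)/d$ is fixed. For generic additive models with independent features, we prove that the risk of Breiman's forest converges to an explicit function of the rate, the number of candidate features and the number of trees. Honesty is not assumed, and leaves may be as small as a power of $\log\log n$. We also determine the least risk attainable by any forest of leaf averages.

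For Boolean features, these results show that CART is an optimal tree, that a forest with a diverging number of candidates gains nothing over it, and that a forest with a large fixed number of candidates beats every tree. When the nonzero coefficients are equal, the forest instead converges to a constant multiple of the regression function, so that a single rescaling makes it consistent at arbitrarily small rates.

## 1 Introduction

A random forest (Breiman, 2001) averages many CART trees (Breiman et al., 1984). Each tree is grown on a bootstrap sample, and each split is the best one among $m$ randomly drawn features. For ridge regression and the lasso, high-dimensional asymptotics give the risk as an explicit function of the tuning parameters. Forests have no such formula. It has therefore been difficult to say how much greediness costs, how much averaging gains, or how $m$ should be chosen.

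Tan, Agarwal and Yu (2022) approached these questions through additive models. They studied ALA trees, which use axis-aligned partitions and leaf-only averaging. They showed that an honest ALA tree, one whose partition is learnt from a separate sample, has risk at least of order $n^{-2/(s+2)}$ when there are $s$ smooth components. A key idea in their work is to view the tree as a lossy code. This yields lower bounds for single honest trees. Their simulations also showed that greedy CART comes close to the bound, that honesty changes little, and that forests do clearly better than trees. These observations lie outside their theory.

Rate-distortion theory becomes exact when the block length grows at a fixed rate. For a tree, the block length is $d$ and there are at most $n$ codewords, which suggests the regime $(\log n)/d\to R$. In this regime a tree has a bounded number of splits to spend on each feature, as it does with twenty relevant features and a million observations. We show that Breiman's algorithm can be solved exactly there.

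### 1.1 Main contributions

Our main result, Theorem 5.1, gives the limiting risk of Breiman's forest for generic additive models. It covers empirical CART splits, bootstrap resampling, any number of trees, and any $m$ that is fixed or diverges, including $\sqrt d$, $d/3$ and $d$. When $m$ diverges, the trees perform reverse water-filling: they refine each feature until its gain falls below a common level. When $m$ is fixed, the limit is described by a mean-field jump process. To our knowledge, this is the first exact risk formula for Breiman's forest in a high-dimensional model.

Theorem 4.1 is a coding theorem that gives the least risk of any ALA forest, honest or not. It identifies the relevant distortion-rate function as that of randomized, entropy-constrained scalar quantization. Comparing the two theorems measures the cost of greediness (Corollary 5.2).

Theorem 5.3 treats the Boolean model with equal coefficients, which Tan, Agarwal and Yu simulated. Here all relevant features are tied, so sampling noise decides among them, and every tree sees the same data. We prove that the forest nonetheless converges to $\rho f$ for an explicit constant $\rho$.

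The proofs use two new tools. The first is an inequality showing that two trees give close fits whenever they are close in conditional entropy. It lets us ignore the deep, noise-driven splits. The second is a relabelling argument that decorrelates trees grown on the same data.

### 1.2 Other related work

Consistency and upper bounds for greedy trees and forests were proved by Scornet et al. (2015), Syrgkanis and Zampetakis (2020), Chi et al. (2022) and Klusowski and Tian (2024). Tan, Klusowski and Balasubramanian (2024) proved lower bounds for sparse models with interactions. Sharp calculations exist for forests whose splits ignore the responses (Arlot and Genuer, 2014; Klusowski, 2021).

Two recent papers are closest to ours. Mei et al. (2026) expand the risk of forests that use the population criterion and midpoint splits, in terms of the law of the split counts. They also show that greedy splitting need not be optimal for the ensemble. Chen et al. (2025) study randomized forward selection under an orthogonal design. They find approximately logistic inclusion weights and a gain from subsampling, and Corollary 5.2(c) is the counterpart of this for forests. Uniform shrinkage by feature subsampling is known for linear ensembles (Mentch and Zhou, 2020). Mahler (2026) studies the rescaling of forests grown without the data.

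We also borrow uniform laws for data-dependent partitions (Lugosi and Nobel, 1996; Wager and Walther, 2015), entropy-constrained quantization (Gray and Neuhoff, 1998), and the backward exploration of mean-field particle systems (Graham and Méléard, 1997).

## 2 Preliminaries

Let $\nu_0$ be either uniform on $[0,1]$ or finitely supported on $\mathbb R$, and let $\nu=\nu_0^{\otimes d}$. We observe $n$ independent samples from
$$
y=f(\mathbf x)+\epsilon,\qquad \mathbf x\sim\nu,\qquad f(\mathbf x)=d^{-1/2}\sum_{j=1}^d\phi_j(x_j). \tag{1}
$$
The noise is independent of $f$ and $\mathbf x$, and has a fixed centered sub-Gaussian law. The components satisfy $|\phi_j|\le1$ and $\int\phi_j\,d\nu_0=0$. Except in Theorem 5.3, they are drawn independently from a fixed law $\Pi$, and expectations include this draw. Norms are $L^2$ norms, logarithms are natural, and $V=\mathbb E\|\phi\|^2$ for $\phi\sim\Pi$.

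A *cell* is a product of intervals, called its *sides*, and has positive measure. A *partition* consists of countably many cells, and a *tree* is a partition obtained by recursive axis-aligned splits. For a partition $\mathfrak p$, let $\mathcal C^{\mathfrak p}=\prod_j I_j^{\mathfrak p}$ be the cell containing the test point $\mathbf x$. Write $\bar\phi(I)$ for the mean of $\phi$ over $I$, and set
$$
f_{\mathfrak p}=d^{-1/2}\sum_j\bar\phi_j(I_j^{\mathfrak p}),\qquad H(\mathfrak p)=\mathbb E_{\mathbf x}\{-\log\nu(\mathcal C^{\mathfrak p})\}.
$$
We put $H(\mathfrak q\mid\mathfrak p)=H(\mathfrak p\vee\mathfrak q)-H(\mathfrak p)$, where $\mathfrak p\vee\mathfrak q$ is the common refinement.

Each tree has sample weights $w_i$, which are either bootstrap counts or all equal to one. Let $N(\mathcal C)$ be the total weight in a cell, and $\bar y_{\mathcal C}$ its weighted mean response. Given a minimum leaf size $k$, a tree is *admissible* if $N(\mathcal C)\ge k$ for each leaf. A split is admissible if this holds for both children. The estimator $\hat f_{\mathfrak p}$ equals $\bar y_{\mathcal C}$ on each leaf. Throughout, $d\to\infty$ and
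$$
\frac{\log n}{d}\to R\in(0,\infty),\qquad \frac{k}{\log^3d}\to\infty,\qquad \log k=o(d). \tag{2}
$$
For example, $k$ may be of order $(\log\log n)^4$.

An *ALA forest* is specified by a rule that produces an admissible tree from the data, the function $f$, and independent randomness $\Theta$ that includes the weights. Its estimator $\hat f_B$ averages $B$ such trees with independent copies of $\Theta$. Here $B\in\{1,2,\dots,\infty\}$ is fixed, and $\hat f_\infty=\mathbb E_\Theta\hat f_{\mathfrak p}$. The risk is
$$
\mathbb E\|\hat f_B-f\|^2=\tfrac1B\,\mathbb E\|\hat f_{\mathfrak p}-f\|^2+\left(1-\tfrac1B\right)\mathbb E\|\mathbb E_\Theta\hat f_{\mathfrak p}-f\|^2. \tag{3}
$$
Let $\mathcal A_B(\mathfrak p)$ be the right side with $f_{\mathfrak p}$ in place of $\hat f_{\mathfrak p}$. By Jensen's inequality, changing the tree's prediction by $\varepsilon$ in root mean square changes the square root of (3) by at most $\varepsilon$.

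*Breiman's forest* uses the following rule. At each node, draw a uniform set of $m$ candidate features. Among the admissible splits on these features, maximize
$$
\hat\Delta=\hat q(1-\hat q)(\bar y_{\mathcal C^-}-\bar y_{\mathcal C^+})^2,\qquad \hat q=N(\mathcal C^-)/N(\mathcal C),
$$
breaking ties between features uniformly at random. We set $\hat\Delta=0$ if a child is empty. If the candidates offer no admissible split, draw again. A node is a leaf when no feature offers one. CART is the case $m=d$, $B=1$ with unit weights.

Suppose a split divides the side $I_j$ into $I^-$ and $I^+$, with *shares* $q$ and $1-q$ of its mass. The population version of $\hat\Delta$ is $\Gamma/d$, where the *gain* is
$$
\Gamma=q(1-q)\big(\bar\phi_j(I^-)-\bar\phi_j(I^+)\big)^2\le4q(1-q).
$$

## 3 An entropy bound on the distance between trees

The results of this section hold uniformly over the components. Write $e_j=\phi_j(x_j)-\bar\phi_j(I_j^{\mathfrak p})$.

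**Lemma 3.1 (Entropy controls the fit).** *Let $\mathfrak p$ and $\mathfrak q$ be partitions of finite entropy. Then $\mathbb E_{\mathbf x}\{e_j\mid\mathbf x_{-j}\}=0$ and $\|f-f_{\mathfrak p}\|^2=d^{-1}\sum_j\|e_j\|^2$. Moreover,*
$$
\|f_{\mathfrak p}-f_{\mathfrak q}\|^2\le\frac4d\big(H(\mathfrak p\mid\mathfrak q)+H(\mathfrak q\mid\mathfrak p)\big)=\frac4d\big(H(\mathfrak p)-H(\mathfrak q)+2H(\mathfrak q\mid\mathfrak p)\big). \tag{4}
$$

*Proof.* For fixed $\mathbf x_{-j}$, the cells cut the line in direction $j$ into their $j$th sides, and $e_j$ has mean zero on each. Within a cell, the $e_j$ are independent and centered. This proves the two identities.

Let $\mathfrak r=\mathfrak p\vee\mathfrak q$. Applying Pythagoras' theorem to $f$ and to each $\phi_j(x_j)$ gives
$$
\|f_{\mathfrak r}-f_{\mathfrak p}\|^2=\frac1d\sum_j\mathbb E_{\mathbf x}\big(\bar\phi_j(I_j^{\mathfrak r})-\bar\phi_j(I_j^{\mathfrak p})\big)^2 .
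$$
If $I'\subset I$ has share $q$, then $(\bar\phi(I')-\bar\phi(I))^2\le4(1-q)^2\le2\log(1/q)$ by Pinsker's inequality. Hence $\|f_{\mathfrak r}-f_{\mathfrak p}\|^2\le2H(\mathfrak q\mid\mathfrak p)/d$. Exchange $\mathfrak p$ and $\mathfrak q$, and use the triangle inequality. ∎

An admissible tree has $H(\mathfrak p)\le\log n$. If it nearly refines a partition $\mathfrak q$ whose entropy is close to $\log n$, then (4) shows that its remaining splits hardly matter.

The next two lemmas replace honesty. They are proved in Appendix A.

**Lemma 3.2 (Leaf averages).** *We have $\mathbb E\sup_{\mathfrak p}\|\hat f_{\mathfrak p}-f_{\mathfrak p}\|^2\to0$, where the supremum is over all admissible trees.*

**Lemma 3.3 (Gains).** *Fix $\eta>0$, and call a cell large if $\nu(\mathcal C)\ge e^{\eta d}/n$. There is an event $\mathcal E$, determined by $f$, the data and the weights, with $\mathbb P(\mathcal E)\to1$ and the following property. On $\mathcal E$, for large $d$, every split of a large cell satisfies $|d\hat\Delta-\Gamma|\le e^{-\eta d/5}$, and is admissible if both shares are at least $e^{-\eta d/2}$.*

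## 4 A coding theorem for ALA forests

For a finite partition $Q$ of the line into intervals, let $\phi_Q$ replace $\phi$ by its mean on each interval. Define
$$
D_B(R)=\inf\Big\{\tfrac1B\,\mathbb E\|\phi-\phi_Q\|^2+\left(1-\tfrac1B\right)\mathbb E\big\|\phi-\mathbb E\{\phi_Q\mid\phi\}\big\|^2:\ \mathbb EH(Q)\le R\Big\}, \tag{5}
$$
where the infimum is over joint laws of $(\phi,Q)$ with $\phi\sim\Pi$. The objective is convex in the conditional law of $Q$, and the constraint is linear. Thus $D_B$ is convex, and hence continuous on $(0,\infty)$.

**Theorem 4.1 (Optimal risk of ALA forests).** *Every sequence of ALA forests satisfies $\liminf\mathbb E\|\hat f_B-f\|^2\ge D_B(R)$. Some sequence has risk converging to $D_B(R)$.*

*Proof.* By Lemma 3.2, it suffices to consider $\mathcal A_B(\mathfrak p)$. Let $Q_j$ be the partition that $\mathfrak p$ induces on the line through $\mathbf x_{-j}$ in direction $j$. Draw $J$ uniformly from $\{1,\dots,d\}$, and put $(\phi,Q)=(\phi_J,Q_J)$. Then
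$$
\mathbb EH(Q)=\frac{\mathbb EH(\mathfrak p)}d\le\frac{\log n}d,\qquad \mathbb E\|f-f_{\mathfrak p}\|^2=\mathbb E\|\phi-\phi_Q\|^2 .
$$
The function $g=f-\mathbb E_\Theta f_{\mathfrak p}$ is centered, so its projections onto the individual coordinates are orthogonal. By Lemma 3.1, $e_l$ contributes nothing to the $j$th projection when $l\ne j$. Therefore
$$
\|g\|^2\ge\sum_j\big\|\mathbb E_{\mathbf x}\{g\mid x_j\}\big\|^2=\frac1d\sum_j\big\|\phi_j-\mathbb E_{\Theta,\mathbf x_{-j}}(\phi_j)_{Q_j}\big\|^2 .
$$
Jensen's inequality now gives $\mathcal A_B(\mathfrak p)\ge D_B((\log n)/d)$, which proves the lower bound.

For achievability, take $(\phi,Q)$ with $\mathbb EH(Q)<R$. We may assume that all intervals have mass at least some $c>0$. Indeed, replacing the other outcomes by the trivial partition lowers the entropy, and changes the objective arbitrarily little when $c$ is small. Draw $Q_j$ independently given $\phi_j$, and let $\mathfrak q$ be their product. Then $\mathcal A_B(\mathfrak q)$ equals the objective in (5).

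Grow $\mathfrak q$ as a tree, stopping wherever the next split is inadmissible, and call the result $\mathfrak p$. Fix $0<\eta<R-\mathbb EH(Q)$. By the law of large numbers, $\mathcal C^{\mathfrak q}$ is large with probability tending to one. If it is large and $\mathcal E$ holds, Lemma 3.3 gives $\mathcal C^{\mathfrak p}=\mathcal C^{\mathfrak q}$. Since $\nu(\mathcal C^{\mathfrak q})\ge c^d$, we get $\mathbb EH(\mathfrak q\mid\mathfrak p)=o(d)$. Inequality (4), continuity of $D_B$ and a diagonal argument finish the proof. ∎

For $B=1$, the lower bound also applies to any tree with at most $n$ leaves and arbitrary leaf values, since $f_{\mathfrak p}$ is the best choice of values.

For $B=\infty$, it covers hierarchical shrinkage (Agarwal et al., 2022), which multiplies the increment at a node by $N/(N+\lambda)$. These factors decrease along each path. The shrunk tree is therefore the average, over uniform $u\in[0,1]$, of the tree pruned wherever the factor falls below $u$.

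## 5 Results for Breiman's forest

We now state the main results. Their proofs are in the appendix.

For a component $\phi$, let $G(I)$ be the largest gain of a split of the interval $I$, with $G(I)=0$ if $I$ cannot be split. The *univariate tree* of $\phi$ is obtained by repeatedly making the best split as long as $G>0$. We call $\Pi$ *generic* if:

- almost surely, each node with $G>0$ has a unique best split;
- for each $\theta>0$, almost surely no node has $G=\theta$.

For example, linear models with uniform or Boolean features are generic if the absolute value of the coefficient has no atom away from zero.

Draw $\phi\sim\Pi$ and $X\sim\nu_0$. Let $A_0\supset A_1\supset\cdots$ be the nodes of the univariate tree that contain $X$, with $A_{\ell+1}=A_\ell$ at a leaf. Put $G_\ell=G(A_\ell)$, and let $h_\ell$ be the entropy of the two shares of the split at $A_\ell$, with $h_\ell=0$ at a leaf. Thus the $\ell$th split explains variance $G_\ell$ and costs entropy $h_\ell$. Set $R_{\max}=\sum_\ell\mathbb Eh_\ell\in[0,\infty]$.

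The number $K$ of splits that a typical feature receives is defined as follows.

*Diverging $m$.* For a level $\theta>0$, let $K=\min\{\ell:G_\ell\le\theta\}$.

*Fixed $m$.* Let $K=K(\tau)$, where the process $K(t)$ starts at zero and, given $(\phi,X)$, jumps from $\ell$ to $\ell+1$ at rate
$$
m\,F_t(G_\ell)^{m-1},\qquad F_t(g)=\mathbb P\{G_{K(t)}<g\}, \tag{6}
$$
with $0^0=1$. In words, a feature is drawn at rate $m$ and must beat $m-1$ independent rivals.

In both cases, put $p_\ell=\mathbb P\{K>\ell\mid\phi,X\}$, and choose $\theta$ or $\tau$ so that
$$
\sum_{\ell\ge0}\mathbb E\{h_\ell\,p_\ell\}=R. \tag{7}
$$
Appendix B shows that these objects are well defined.

**Theorem 5.1 (Exact risk of Breiman's forest).** *Assume (1) and (2), with $\Pi$ generic and $R<R_{\max}$. Let $m$ either diverge or be fixed. If $m$ is fixed, assume also that almost surely every node of the univariate tree that can be split has $G>0$. Then*
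$$
\mathbb E\|\hat f_B-f\|^2\ \longrightarrow\ V-\sum_{\ell\ge0}\mathbb E\{G_\ell\,p_\ell\}-\Big(1-\frac1B\Big)\sum_{\ell\ge0}\mathbb E\{G_\ell\,p_\ell(1-p_\ell)\}. \tag{8}
$$

The first two terms give the risk of one tree, and the last is the benefit of averaging. That benefit comes entirely from splits that some trees make and others do not. It vanishes when $m$ diverges, since then $p_\ell\in\{0,1\}$. Neither the noise level nor the bootstrap affects the limit. Irrelevant features are allowed when $m$ diverges, but the extra assumption excludes them for fixed $m$.

For Boolean features, the comparison with Theorem 4.1 is explicit.

**Corollary 5.2 (Boolean features).** *Let $\nu_0$ be Bernoulli with entropy $h$, and suppose $r=R/h<1$. Suppose $G=\|\phi\|^2$ has no atoms, and let $\gamma$ be its decreasing quantile function on $(0,1)$.*

*(a) If $m\to\infty$, the limiting risk is $\int_r^1\gamma=D_1(R)$ for every $B$. In particular, CART is asymptotically optimal among all trees with at most $n$ leaves.*

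*(b) If $m$ is fixed, the limiting risk is $\int_0^1\gamma\,\big(\bar p/B+(1-1/B)\bar p^2\big)$, where $\bar p(u)=\partial_uU_\tau(u)$ and*
$$
\partial_tU_t=(1-U_t)^m-1,\qquad U_0(u)=u,\qquad U_\tau(1)=1-r .
$$

*(c) If $\gamma$ is continuous at $r$, then as $m\to\infty$ the limit in (b) equals*
$$
D_1(R)-\Big(1-\frac1B\Big)\frac{\gamma(r)}m+o(1/m).
$$

Thus, for $B\ge2$, every sufficiently large fixed $m$ beats both the best single tree and the usual choices $\sqrt d$ and $d/3$.

Ties change the picture.

**Theorem 5.3 (Equal coefficients).** *Assume (2). Let $\mathbf x$ be uniform on $\{-1,1\}^d$, and let $f=d^{-1/2}\sum_{j\le s}x_j$, where $s/d\to\alpha\in(0,1]$ and $\rho=R/(\alpha\log2)<1$. Suppose $m\le d^{1-c}$ for some $c>0$, and that either $s=d$ or $m/\log d\to\infty$. Then Breiman's forest satisfies*
$$
\mathbb E\|\hat f_B-\rho f\|^2\to\frac{\alpha\rho(1-\rho)}B,\qquad \mathbb E\|\hat f_B-f\|^2\to\alpha(1-\rho)^2+\frac{\alpha\rho(1-\rho)}B .
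$$

The second limit equals $D_B(R)$ for the limiting law of the components. The first shows that $\hat f_\infty/\rho$ is consistent, however small $R$ is. By contrast, a tree with at most $n$ leaves has
$$
\|f_{\mathfrak p}\|^2\le \frac{H(\mathfrak p)}{d\log2}\le\alpha\rho+o(1).
$$
Its risk is therefore at least $\alpha(1-\rho)-o(1)$, whatever its leaf values.

## 6 Examples

**Continuous linear models.** Let $\nu_0$ be uniform and $\phi(x)=\beta(x-\frac12)$, where $|\beta|\le2$ has no atom away from zero. Then $G_\ell=\beta^24^{-\ell}/16$. CART, and every forest with $m\to\infty$, has limiting risk $\mathbb E\{\beta^24^{-K}\}/12$, where
$$
K=\Big\lceil\log_4\frac{\beta^2}{16\theta}\Big\rceil\vee0,\qquad \mathbb EK=\frac R{\log2}.
$$

**An interior optimum in $m$.** In Corollary 5.2, let the features be fair bits, $G$ uniform on $(0,1)$, $r=1/2$ and $B=\infty$. For $m=1$ we have $\bar p=1/2$. For $m=2$ we have $U_\tau(u)=u/(3-u)$. The optimal forest in (5) omits a feature with probability $\min(1,\lambda/G)$, where $\lambda(1-\log\lambda)=1/2$.

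| Estimator | Limiting risk |
|---|---|
| Best single tree, or CART | $1/8$ |
| Breiman's forest, $m\to\infty$ | $1/8$ |
| Breiman's forest, $m=2$ | $7/72\approx0.097$ |
| Breiman's forest, $m=1$ | $1/8$ |
| Best ALA forest | $\approx0.076$ |

## 7 Discussion

Our results separate the cost of leaf-only averaging, given by $D_B(R)$, from the cost of greediness, given by the gap between (8) and $D_B(R)$. For single trees on Boolean features the gap is zero, which confirms the view of Tan, Agarwal and Yu that greediness is not to blame. For forests it can be substantial. Theorem 5.3 also qualifies the idea that leaf averaging misses global structure. In that model the forest recovers the function up to scale, and the remedy is amplification rather than shrinkage.

Several cases remain open. We have assumed independent features, and have not treated leaves of bounded size, where noise contributes at leading order. Ties are handled only in Theorem 5.3, which excludes $m$ proportional to $d$. Finally, we give no rate of convergence. For $m=\sqrt d$, an arbitrarily small generic perturbation of equal coefficients changes the limit discontinuously, so the formulas should be used cautiously when $d$ is moderate and gains are nearly tied.

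## A Proofs of Lemmas 3.2 and 3.3

Condition on the components. By Hoeffding's inequality, $f(\mathbf x)$ and $y$ are sub-Gaussian uniformly in $d$. Let $P$ be the law of one sample, and $P_w$ the empirical measure with masses $w_i/n$.

Let $\mathcal E$ be the event that $\max_iw_i\le d$, that $\max_i|y^{(i)}|\le d$, and that
$$
|(P_w-P)(\psi\mathbf 1_{\mathcal C})|\le d^5\big(\sqrt{\nu(\mathcal C)/n}+1/n\big)\quad\text{for all cells }\mathcal C\text{ and }\psi\in\{1,y\}. \tag{9}
$$
We claim that $\mathbb P(\mathcal E^c)\le e^{-d}$ for large $d$. The first two conditions fail with probability at most $n/d!+2ne^{-cd^2}$.

For (9), condition on weights with maximum at most $d$. Consider first the functions $1$, $y_+\wedge d$ and $y_-\wedge d$, and the cells with endpoints in $n^{-1}\mathbb Z$. For finite $\nu_0$, use all cells. There are $e^{O(d^2)}$ such cells. The summands $w_i\psi\mathbf 1_{\mathcal C}$ are bounded by $d^2$ and have total variance at most $nd^3\nu(\mathcal C)$. Bernstein's inequality and a union bound give (9) with $O(d^4)$ in place of $d^5$, outside probability $e^{-d^2}$.

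Any cell lies between two grid cells, the inner one possibly empty, whose measures differ by at most $2d/n$. The three functions are nonnegative, so the bound extends to all cells. Truncation changes the $P$-expectations by less than $1/n$. This proves the claim.

*Proof of Lemma 3.3.* Put $a=n\nu(\mathcal C)\ge e^{\eta d}$, and let $q$ be the smaller share.

If $q\ge a^{-1/2}$, then (9) shows that each child's mass is estimated with relative error $O(d^5a^{-1/4})$, and its mean with error $O(d^6a^{-1/4})$. Hence $|d\hat\Delta-\Gamma|\le d^{O(1)}a^{-1/4}$. Each child has weight at least $a^{1/2}/2\ge k$.

If $q<a^{-1/2}$, then (9) bounds that child's empirical share by $O(d^5a^{-1/2})$. Both $\Gamma$ and $d\hat\Delta$ are then at most $d^{O(1)}a^{-1/2}$. ∎

*Proof of Lemma 3.2.* An admissible tree has at most $L=\lfloor n/k\rfloor$ leaves. We count the sign patterns on $n$ points produced by trees with at most $L$ leaves labelled $\pm1$. Delete the splits that have an empty side. The pattern is then determined by the shape, the split features, the labels, and the left-to-right sequence of leaf counts. The number of patterns is therefore at most
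$$
(8d)^L(en/L)^L\le(16edk)^{n/k}.
$$
For $\psi\in\{1,y\}$, let $Z_\psi=\sup_{\mathfrak p}\sum_{\mathcal C\in\mathfrak p}|(P_w-P)(\psi\mathbf 1_{\mathcal C})|$, over trees with at most $L$ leaves. Symmetrize conditionally on the weights, and apply the maximal inequality for finitely many Rademacher sums (Boucheron et al., 2013). Since $\mathbb E\sum_i w_i^2\le2n$, we get
$$
\mathbb EZ_\psi=O\big(\sqrt{\log(dk)/k}\big).
$$

Let $M=C\sqrt{\log d}$, and define the convex function $\chi(a)=(|a|-M/2)_+^2$. Choose $C$ so large that $P\chi(y)$ and $P\chi(f)$ are $O(d^{-11})$. For all real $a$ and $b$,
$$
(a-b)^2\le2M|a-b|\,\mathbf 1\{|a|\le M\}+16\chi(a)+16\chi(b).
$$
Apply this with $a=\bar y_{\mathcal C}$ and $b$ the mean of $f$ on a leaf $\mathcal C$. If $|a|\le M$, then
$$
\nu(\mathcal C)|a-b|\le M|(P_w-P)\mathbf 1_{\mathcal C}|+|(P_w-P)(y\mathbf 1_{\mathcal C})|.
$$
On $\mathcal E$, inequality (9) and $P_w(\mathcal C)\ge1/n$ give $\nu(\mathcal C)\le2d^{10}P_w(\mathcal C)$. Summing over leaves and applying Jensen's inequality to $\chi$, we obtain
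$$
\|\hat f_{\mathfrak p}-f_{\mathfrak p}\|^2\le2M(MZ_1+Z_y)+32d^{10}P_w\chi(y)+16P\chi(f).
$$
The right side has expectation tending to zero by (2).

Off $\mathcal E$, the error is at most $(\max_i|y^{(i)}|+\sqrt d)^2$, which has second moment $O(d^2)$. The Cauchy–Schwarz inequality completes the proof. ∎

## B Proofs for the mean-field argument

### B.1 The limiting objects

The sequence $\bar\phi(A_\ell)$ is a martingale whose increments have conditional variances $G_\ell$. In particular, $\sum_\ell\mathbb EG_\ell\le1$. The event $\{K>\ell\}$ depends only on $\phi$, $A_\ell$ and independent randomness. Let $K'$ be a conditionally independent copy of $K$ given $(\phi,X)$, and put $\xi_K=\phi(X)-\bar\phi(A_K)$. Optional stopping gives
$$
\begin{aligned}
\mathbb E\{-\log\nu_0(A_K)\}&=\textstyle\sum_\ell\mathbb E\{h_\ell p_\ell\},\\
\mathbb E\xi_K^2&=V-\textstyle\sum_\ell\mathbb E\{G_\ell p_\ell\},\\
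\mathbb E\xi_K\xi_{K'}=\mathbb E\xi_{K\vee K'}^2&=V-\textstyle\sum_\ell\mathbb E\{G_\ell(2p_\ell-p_\ell^2)\}.
\end{aligned}\tag{10}
$$
Thus the right side of (8) is $\frac1B\mathbb E\xi_K^2+(1-\frac1B)\mathbb E\xi_K\xi_{K'}$.

For diverging $m$, we have $\mathbb EK\le1/\theta$. By genericity and dominated convergence, the sums in (10) are continuous in $\theta$. The left side of (7) is zero at $\theta=1$ and tends to $R_{\max}$ as $\theta\downarrow0$.

For fixed $m$, a solution of (6) is constructed in B.3. Two solutions can be coupled so that
$$
\|F_t-\tilde F_t\|_\infty\le\mathbb P\{K(t)\ne\tilde K(t)\}\le m(m-1)\int_0^t\|F_u-\tilde F_u\|_\infty\,du,
$$
so Gronwall's inequality gives uniqueness. The sums in (10) are continuous in $\tau$ because the jump rates are bounded.

The derivative of $\sum_\ell\mathbb E\{G_\ell p_\ell\}$ in $\tau$ is the expected maximum of $m$ independent copies of $G_{K(\tau)}$. Hence $\int_0^\infty\mathbb EG_{K(t)}\,dt\le1$, and the process cannot stay forever at a node of positive gain. The left side of (7) therefore increases from zero to $R_{\max}$.

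In both cases (7) has a solution. By monotonicity, all solutions give the same $p_\ell$ on $\{G_\ell>0\}$, and hence the same value in (8).

### B.2 Reduction to an ideal partition

Both terms in (3) depend only on the law of one tree's prediction at a fixed point, given $f$ and the data. This law involves only the candidate sets along that point's path. We may therefore grow the tree $\mathfrak p$ in *rounds*, with all current cells using the same candidate set $M_t$ in round $t$. A cell waits if $M_t$ offers no admissible split.

Call a decision *$\delta$-greedy* if its gain is within $\delta$ of the best gain among the candidates, where waiting has gain zero.

Fix a value of $\tau$ or $\theta$ for which the left side of (7) equals some $R'<R$, and fix $0<\eta<R-R'$. By Lemma 3.3, on $\mathcal E$ all decisions at large cells are $\delta$-greedy, with $\delta=2e^{-\eta d/5}$.

Define a *shadow tree* as follows. On $\mathcal E$, it copies the real tree at large cells. At all other cells, and everywhere off $\mathcal E$, it makes $0$-greedy decisions. All its decisions are thus $\delta$-greedy.

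In B.3 and B.4, we stop the shadow tree to obtain a partition $\mathfrak s$, and construct an ideal partition $\mathfrak q$. Let $K_j$ and $K_j^*$ count the splits on feature $j$ along the path of $\mathbf x$ in $\mathfrak s$ and $\mathfrak q$ respectively, and let $J$ be a uniform feature. We will verify:

1. $K_J$ and $K_J^*$ are uniformly integrable.
2. $\nu_0(I_J^{\mathfrak s}\triangle I_J^{\mathfrak q})\to0$ in probability.
3. $-d^{-1}\log\nu(\mathcal C^{\mathfrak q})\to R'$ in probability.
4. $\mathcal A_B(\mathfrak q)$ converges to the right side of (8), at the chosen parameter value.

We first show that these properties imply Theorem 5.1. On a line in direction $j$, the sides of $\mathfrak s$ are the leaves of a binary tree, at depths $K_j$. The same holds for $\mathfrak q$ and $K_j^*$. Multiplying the two Kraft inequalities gives
$$
\mathbb E\big\{2^{-K_J-K_J^*}/\nu_0(I_J^{\mathfrak s}\cap I_J^{\mathfrak q})\big\}\le1. \tag{11}
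$$
Together with property 1, this shows that $-\log\nu_0(I_J^{\mathfrak s}\cap I_J^{\mathfrak q})$ is uniformly integrable. It dominates both $-\log\nu_0(I_J^{\mathfrak s})$ and $-\log\nu_0(I_J^{\mathfrak q})$. By property 2, the differences between these three variables tend to zero in probability, and hence in $L^1$.

Summing over features gives $\mathbb EH(\mathfrak q\mid\mathfrak s)=o(d)$. With property 3, it also shows that $-d^{-1}\log\nu(\mathcal C^{\mathfrak s})$ and $-d^{-1}\log\nu(\mathcal C^{\mathfrak q})$ both converge to $R'$ in $L^1$. In particular, $\mathcal C^{\mathfrak s}$ is large with probability tending to one.

Let $\mathfrak s^\circ$ be $\mathfrak s$ pruned at the first non-large cell of each path, and let it be trivial off $\mathcal E$. Both $\mathfrak p$ and $\mathfrak s$ refine $\mathfrak s^\circ$. Therefore $H(\mathfrak q\mid\mathfrak p)\le H(\mathfrak q\mid\mathfrak s)+H(\mathfrak s\mid\mathfrak s^\circ)$, and
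$$
\mathbb EH(\mathfrak s\mid\mathfrak s^\circ)\le\mathbb E\big\{-\log\nu(\mathcal C^{\mathfrak s})\,;\ \mathcal C^{\mathfrak s}\text{ is not large or }\mathcal E\text{ fails}\big\}=o(d).
$$
Since $H(\mathfrak p)\le\log n$, inequality (4) yields
$$
\limsup\mathbb E\|f_{\mathfrak p}-f_{\mathfrak q}\|^2\le4(R-R').
$$
Apply Lemma 3.2 and property 4, and let $R'\uparrow R$. This gives (8).

### B.3 Fixed $m$

Stop the shadow tree after $T=\lfloor\tau d\rfloor$ rounds. Let $\mathfrak q$ be the $0$-greedy tree after $T$ rounds with the same candidate sets. Both $K_j$ and $K_j^*$ are bounded by a $\mathrm{Binomial}(T,m/d)$ variable, which gives property 1.

Explore backwards from feature $j$. Start with the set $\{j\}$ and, for $t=T,\dots,1$, add $M_t$ whenever it meets the current set. Call the final set $\mathcal W_j$. Given the candidate sets, $I_j^{\mathfrak q}$ depends only on the *marks* $(\phi_l,x_l)$ with $l\in\mathcal W_j$. Moreover,
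$$
\mathbb E|\mathcal W_j|\le(1+m^2/d)^T\le e^{m^2\tau}.
$$
While the current set has bounded size, a given member lies in $M_t$ with probability $m/d$, and two members do so with probability $O(d^{-2})$. In time $t/d$, the exploration thus converges to a branching process in which each member recruits $m-1$ new members at rate $m$.

In particular, the finite *pattern* that records which features meet, and in what order, converges in total variation. The marks are independent of the pattern, and their law does not depend on $d$.

Run the limiting branching process forwards. The root is a candidate at the times of a Poisson process of rate $m$. At such a time $t$, its rivals are $m-1$ independent copies of the system at time $t$. Independent components almost surely share no positive gain, so the root evolves according to (6). Jumps at a leaf do not change its interval. This constructs $K(t)$, and shows that $(\phi_j,x_j,I_j^{\mathfrak q})$ converges in total variation to $(\phi,X,A_K)$.

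For property 2, fix a pattern. For almost all marks, comparisons between positive gains are strict, best splits are unique, and, in the continuous case, no $x_l$ lies on a threshold. The gain is continuous in the endpoints and the threshold. By the extra assumption, a node of zero gain cannot be split. Induction over the finitely many meetings shows that, as $\delta\to0$, every $\delta$-greedy run has the same winners as the $0$-greedy run, and that its intervals converge to those of that run. The patterns are tight, so property 2 follows.

The explorations from two distinct features are asymptotically disjoint and independent. The variables $-\log\nu_0(I_j^{\mathfrak q})$ are therefore asymptotically pairwise independent, and they are uniformly integrable by (11). Truncation, Chebyshev's inequality and (10) give property 3.

For property 4, Lemma 3.1 gives $\mathbb E\|f-f_{\mathfrak q}\|^2\to\mathbb E\xi_K^2$. Let $e_j$ be the residuals of $\mathfrak q$, and let primes refer to an independent sequence of candidate sets. Then
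$$
\mathbb E\|f-\mathbb E_\Theta f_{\mathfrak q}\|^2=\frac1d\sum_{j,l}\mathbb E\{e_je_l'\}.
$$
Take $j\ne l$, and condition on the components and both sequences. If $j\notin\mathcal W_l'$, then $e_l'$ does not depend on $x_j$, so $\mathbb E_{\mathbf x}\{e_je_l'\}=0$ by Lemma 3.1. The same holds if $l\notin\mathcal W_j$. Hence
$$
|\mathbb E\{e_je_l'\}|\le4\,\mathbb P\{l\in\mathcal W_j\}\,\mathbb P\{j\in\mathcal W_l'\}=O(d^{-2}),
$$
and the off-diagonal terms contribute $O(1/d)$. Finally, $\mathcal W_j\cap\mathcal W_j'=\{j\}$ with probability tending to one, so $\mathbb E\{e_je_j'\}\to\mathbb E\xi_K\xi_{K'}$. This proves property 4.

### B.4 Diverging $m$

Let $\mathfrak q$ be the product of the univariate trees, each stopped at the first node with $G\le\theta$. Its sides are independent, and it does not depend on $\Theta$. Properties 3 and 4 follow from (10) and the law of large numbers. Also, $K_J^*$ has the fixed integrable law of $K$.

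Along the path of $\mathbf x$ in the shadow tree, call a feature *active* if its current side has $G>\theta$. Stop when fewer than $d/\sqrt m$ features are active. Before stopping, call a round *good* if its candidates include an active feature, and *bad* otherwise. Given the past, a round is bad with probability at most $e^{-\sqrt m}$. A good round makes a split of gain at least $\theta-\delta\ge\theta/2$.

Condition on everything except $\mathbf x$. The mean of $\phi_j$ over the current side is a martingale bounded by one, and its conditional variances are the gains of the splits on $j$. From any stopping time, the expected number of further good splits on $j$ is therefore at most $2/\theta$. By repeated use of Markov's inequality, the total number has a geometric tail, uniformly in $d$.

The expected number of good rounds is at most $2d/\theta$. The expected number of bad rounds is thus at most
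$$
\frac{2d}{\theta}\cdot\frac{e^{-\sqrt m}}{1-e^{-\sqrt m}}=o(d).
$$
It follows that the path stops almost surely, and that property 1 holds.

With probability tending to one, $J$ is never split in a bad round and is inactive at the end. Each of its splits then has gain at least $\theta-\delta$ and is within $\delta$ of optimal for its interval, and its final side has $G\le\theta$. Almost surely, $G_0,\dots,G_{K-1}>\theta>G_K$. By continuity and uniqueness of the best splits, for small $\delta$ any such sequence has exactly $K$ splits, and its final side converges to $A_K$ as $\delta\to0$. The speed of convergence depends only on $(\phi_J,x_J)$, whose law is fixed. This proves property 2 and completes the proof of Theorem 5.1. ∎

### B.5 Proof of Corollary 5.2

Each feature can be split once, at cost $h$. Both the water-filling rule and the minimizer in (5) for $B=1$ select the fraction $r$ of features with the largest gains. This proves (a).

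Let $\bar p_t(u)$ be the probability that a feature of gain $\gamma(u)$ is unsplit at time $t$, and put $U_t(u)=\int_0^u\bar p_t$. Then $F_t(\gamma(u))=1-U_t(u)$, so (6) reads $\partial_t\bar p_t=-m(1-U_t)^{m-1}\bar p_t$. Integrating in $u$ gives the differential equation. Equations (7) and (8) give the rest of (b).

For (c), put $a(v)=1-(1-v)^m$ and $U=U_\tau(u)$. Solving the differential equation gives
$$
\int_U^u\frac{dv}{a(v)}=\tau=\int_{1-r}^1\frac{dv}{a(v)}=r+O(r^m),\qquad \bar p(u)=\frac{a(U)}{a(u)} .
$$
Substitute $u=r+z/m$ and $U=w/m$, with $z$ fixed. The first identity becomes
$$
w-\int_w^{mu}\frac{(1-t/m)^m}{1-(1-t/m)^m}\,dt=z+o(1).
$$
The left side increases in $w$, and converges to $\log(e^w-1)$ by dominated convergence. Hence $w\to\log(1+e^z)$ and $\bar p\to e^z/(1+e^z)$.

Put $b(u)=\bar p(u)-\mathbf 1\{u>r\}$. Since $\int b=0$, we have $m\int|b|=2mU_\tau(r)\to2\log2$. This equals the integral in $z$ of the pointwise limit of $|b|$, so Scheffé's lemma gives convergence in $L^1(dz)$. The limit in (b) differs from $D_1(R)$ by
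$$
\int(\gamma-\gamma(r))\,b-\left(1-\tfrac1B\right)\int\gamma\,\bar p(1-\bar p).
$$
The first integral is $o(1/m)$. Since $\bar p(1-\bar p)\le|b|$, the second is $(\gamma(r)+o(1))/m$. ∎

## C Proofs for the relabelling argument

This appendix proves Theorem 5.3. Fix $0<\tau<\rho$, and set
$$
\Lambda=\lceil\log_2d\rceil+1,\qquad L=\Lambda^8,\qquad T=L\lfloor\tau s/L\rfloor,\qquad \kappa=\frac m{s-T}=O(d^{-c}).
$$

**Step 1: a symmetric tree.** Give each subcube an independent *seed*, consisting of a sequence of candidate sets and a random tie-breaking order. Let $\mathcal U(\mathcal C)$ be the set of features $j\le s$ that are unsplit in $\mathcal C$. Define a complete tree $\mathfrak s$ of depth $T$ as follows. At $\mathcal C$, take the first candidate set that meets $\mathcal U(\mathcal C)$, and split on the member of the intersection with the largest $\hat\Delta$.

Take $0<\eta<R-\alpha\tau\log2$, so that all cells of depth at most $T$ are large. By Lemma 3.3, on $\mathcal E$ an unsplit relevant feature is admissible and beats every irrelevant one. If $s=d$, the real tree $\mathfrak p$ then agrees with $\mathfrak s$ to depth $T$. Otherwise, the two paths of $\mathbf x$ agree unless a first candidate set misses $\mathcal U(\mathcal C)$. This has probability at most $Te^{-m(s-T)/d}\to0$.

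Thus $\mathbb EH(\mathfrak s\mid\mathfrak p)=o(d)$, and (4) gives
$$
\limsup\mathbb E\|f_{\mathfrak p}-f_{\mathfrak s}\|^2\le4(R-\alpha\tau\log2).
$$
Since $\langle f_{\mathfrak s},f\rangle=\|f_{\mathfrak s}\|^2=T/d$, we have $\|f_{\mathfrak s}-\tau f\|^2\to\alpha\tau(1-\tau)$ and $\|f_{\mathfrak s}-f\|^2\to\alpha(1-\tau)$. It remains to prove
$$
\mathbb E\|\mathbb E_\Theta f_{\mathfrak s}-(T/s)f\|^2\to0. \tag{12}
$$
The theorem then follows from Lemma 3.2 and from (3), which also holds with target $\rho f$, on letting $\tau\uparrow\rho$.

**Step 2: a drift inequality.** Let $\mathcal C_u$ be the depth-$u$ cell of $\mathbf x$, let $J_u$ be its split feature, and write $\mathcal U_u=\mathcal U(\mathcal C_u)$. Conditionally on everything except this tree's seeds at depths $u$ and beyond,
$$
\mathbb P\{J_u=j\}\le\frac{m/d}{|\mathcal U_u|/d}\le\kappa. \tag{13}
$$
Averaging $x_{J_u}$ over the seeds at depth $u$ gives, on each cell, a combination $\sum_j\pi_jx_j$ of free coordinates with $\sum_j\pi_j^2\le\kappa$. By Jensen's inequality, $\|\mathbb E_\Theta x_{J_u}\|^2\le\kappa$.

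From now on, $t$ denotes a multiple of $L$, sums over $t$ run over $0\le t<T$, and $u$ runs over the block $t\le u<t+L$. Put
$$
f_t=d^{-1/2}\sum_{v<t}x_{J_v},\qquad g_t=\mathbb E_\Theta f_t-\frac tsf,\qquad \zeta_t=f_{t+L}-f_t-\frac L{s-t}(f-f_t).
$$
Both $g_t$ and $\zeta_t$ are orthogonal to $f$. It follows that $\|g_{t+L}-g_t\|^2\le L^2\kappa/d$ and
$$
\langle g_t,g_{t+L}-g_t\rangle=\langle\mathbb E_\Theta f_t,\mathbb E_\Theta\zeta_t\rangle-\frac L{s-t}\|g_t\|^2 .
$$
Let $f_t'$ come from a second tree, grown on the same data with an independent copy of $\Theta$. Summing over blocks gives
$$
\mathbb E\|g_T\|^2\le2S+L\kappa,\qquad S=\sum_t\mathbb E\langle f_t',\zeta_t\rangle .
$$
To prove (12), it suffices to show that $S\to0$. For $j\in\mathcal U_u$, write $c_{t,u}(j)=\mathbb E_{\mathbf x}\{f_t'x_j\mid\mathcal C_u\}$. With $\operatorname{avg}$ denoting the average over $\mathcal U_t$,
$$
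S=d^{-1/2}\sum_{t,u}\mathbb E\big\{c_{t,u}(J_u)-\operatorname{avg}c_{t,t}\big\}. \tag{14}
$$

**Step 3: freezing the coefficients.** Fix both trees. For an internal node $\mathcal C$ of the first, let $J(\mathcal C)$ be its split feature. Each of the families
$$
\frac{\mathbf 1_{\mathcal C}\,x_{J(\mathcal C)}}{\sqrt{\nu(\mathcal C)}}\qquad\text{and}\qquad\frac{\mathbf 1_{\mathcal C}\,x_{J(\mathcal C)}\,x_j}{\sqrt{\nu(\mathcal C)}},\quad j\in\mathcal U(\mathcal C)\setminus\{J(\mathcal C)\},
$$
is orthonormal. Indeed, the product of two distinct members with nested supports contains, to the first power, a coordinate that is free in the smaller cell.

For either family, let $P_t$ project onto the members whose depth lies in block $t$. The block increments of $f'_T$ are orthogonal, with total squared norm at most one. We use the Rademacher–Menshov decomposition. Each $f_t'$ is a sum of at most $\Lambda$ increments $f'_{\mathcal I}$ over dyadic intervals $\mathcal I$ of blocks, and there are at most $\Lambda$ dyadic scales. Hence
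$$
\sum_t\|P_tf_t'\|^2\le\Lambda\sum_{\mathcal I}\sum_t\|P_tf'_{\mathcal I}\|^2\le\Lambda\sum_{\mathcal I}\|f'_{\mathcal I}\|^2\le\Lambda^2 .
$$
Note that $c_{t,u+1}(j)-c_{t,u}(j)=x_{J_u}\mathbb E_{\mathbf x}\{f_t'x_{J_u}x_j\mid\mathcal C_u\}$. For the two families, the last bound therefore gives
$$
\sum_{t,u}\mathbb E\,c_{t,u}(J_u)^2\le\Lambda^2,\qquad \sum_{t,u}\mathbb E\sum_{j\in\mathcal U_{u+1}}\big(c_{t,u+1}(j)-c_{t,u}(j)\big)^2\le\Lambda^2 .
$$
Combining the second bound with (13) and Cauchy–Schwarz over each block, we get
$$
\sum_{t,u}\mathbb E\big(c_{t,u}(J_u)-c_{t,t}(J_u)\big)^2\le\kappa L^2\Lambda^2\to0 .
$$
There are $T\le d$ terms in (14), so replacing $c_{t,u}$ by $c_{t,t}$ changes $S$ by $o(1)$. We also obtain $\sum_{t,u}\mathbb E\,c_{t,t}(J_u)^2\le4\Lambda^2$ for large $d$.

**Step 4: clipping.** Clip each $c_{t,t}(j)$ at $\pm\Lambda^3/\sqrt d$. This changes a number $a$ by at most $a^2\sqrt d/\Lambda^3$. Bessel's inequality gives $\mathbb E\sum_{j\in\mathcal U_t}c_{t,t}(j)^2\le1$. The resulting change in $S$ is thus at most
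$$
\frac4\Lambda+\frac T{\Lambda^3(s-T)}\to0 .
$$
Write the clipped coefficients as $\Lambda^3d^{-1/2}z_{\mathcal C_t}(j)$, where $|z_{\mathcal C_t}(j)|\le1$. Then
$$
|S|\le o(1)+\Lambda^3\max_t\mathbb E|W_t|,\qquad W_t=\mathbb E_{\mathbf x}\Big\{\frac1L\sum_uz_{\mathcal C_t}(J_u)-\operatorname{avg}z_{\mathcal C_t}\Big\}. \tag{15}
$$

**Step 5: relabelling.** Fix $t$, and fix two deterministic complete trees $\mathfrak t,\mathfrak t'$ of depth $t$ on the relevant features. Used as the tops of the two trees, they determine a vector $z_{\mathcal C}$ for each leaf $\mathcal C$ of $\mathfrak t$. From each such leaf, grow $L$ further levels by the rule of Step 1, using the actual data, weights and seeds. Let $W(\mathfrak t,\mathfrak t')$ be the resulting value of the expression for $W_t$. We do not condition on $\mathfrak t$ and $\mathfrak t'$ being the actual tops.

For each leaf $\mathcal C$, choose a permutation of $\mathcal U(\mathcal C)$. Apply it to the coordinates of the sample points in $\mathcal C$, and relabel the seeds of the subcubes of $\mathcal C$ accordingly. This preserves $\nu$ and $f$, and hence the joint law of the data, weights and seeds. Its effect is to relabel the subtree below $\mathcal C$. The joint law of the $2^t$ subtrees is therefore unchanged by independent uniform relabellings.

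Under such a relabelling, the $L$ features along any path form a uniform sample without replacement from $\mathcal U(\mathcal C)$. By Hoeffding (1963, Theorem 4), the centered mean of $L$ such draws from values in $[-1,1]$ has moment generating function at most $e^{\lambda^2/(2L)}$. By Jensen's inequality, so does its average over paths. The relabellings of different leaves are independent, so
$$
\mathbb E\,e^{\lambda W(\mathfrak t,\mathfrak t')}\le\exp\Big(\frac{\lambda^2}{2^{t+1}L}\Big).
$$
There are at most $d^{2^{t+1}}$ pairs $(\mathfrak t,\mathfrak t')$, and $W_t$ is the value at one of them. The sub-Gaussian maximal inequality gives
$$
\mathbb E|W_t|\le\mathbb E\max_{\mathfrak t,\mathfrak t'}|W(\mathfrak t,\mathfrak t')|\le\sqrt{\frac{2\log(2d^{2^{t+1}})}{2^tL}}\le\sqrt{\frac{6\log d}L}.
$$
Since $L=\Lambda^8$, inequality (15) yields $S\to0$. This proves (12), and with it Theorem 5.3. ∎
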